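# The Dual Minimum-Norm-Point Algorithm on Base Polytopes: Exact Rotations Are PSPACE-Hard to Predict, Random Reflections Are Strongly Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract** The dual algorithm of Fujishige and Zhan finds the minimum-norm point in a polytope by rotating a separating supporting-hyperplane. We show that, from a suitable initial hyperplane, it makes exponentially many rotations, and that predicting its hyperplanes is PSPACE-hard. Both statements hold for explicitly listed points, and also for base polytopes of weighted cactus networks. It follows that evaluating the total variation flow on a weighted planar graph to a prescribed number of bits is PSPACE-complete. We then replace the rotation by a random reflection. On the base polytope of any submodular function of $n$ elements, the resulting dual algorithm finds the exact minimum-norm point with probability at least $3/4$, using an expected $O(n^5)$ function values and $O(n^5\log^2 n)$ other operations. It keeps one ordered partition, forms no convex combination of bases, and solves no linear system.

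## 1. Introduction

S. Fujishige and P. Zhan [9] gave a dual counterpart of P. Wolfe's algorithm [21] for the problem

$$\text{Minimize } \|X\| \quad\text{subject to } X\in Z, \tag{1.1}$$

where $Z$ is a polytope in $\mathbf R^n$ and the norm is Euclidean. Their algorithm turns a supporting hyperplane of $Z$ so that its distance from the origin grows. They proved finiteness, noted that the cost depends on the initial hyperplane and on the number of points kept, and left open whether exponential time can be required.

One of the applications they name is submodular function minimization. For a submodular function $f$ on the subsets of an $n$-element set $V$, with $f(\emptyset)=0$, the *base polytope* is

$$\mathrm B(f)=\{X\in\mathbf R^V \mid X(S)\le f(S)\ (S\subseteq V),\ X(V)=f(V)\}, \tag{1.2}$$

where $X(S)=\sum_{v\in S}X_v$. The negative components of its minimum-norm point index a minimizer of $f$ (see [8]).

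De Loera, Haddock and Rademacher [4] proved an exponential lower bound for Wolfe's algorithm under one insertion rule, and Disser and Mosis [5] related that algorithm to the simplex method. Closer to the dual algorithm is the gravitational method for linear programming, for which Morin, Prabhu and Zhang [15] gave exponential examples. Prediction is known to be PSPACE-hard for certain simplex rules [1, 7] and for online gradient descent [2].

In Section 2 we observe that, on the base polytope of a network, the dual algorithm traces the total variation flow. This flow is known to have finitely many linear pieces and to differ from total variation denoising [12], which is solvable in polynomial time. In Section 3 we prove that it can evaluate quantified Boolean formulas, even when every edge lies on at most one cycle. We transfer the construction to explicitly listed points, which settles the question left open in [9]. The instances include the initial hyperplane, and their numbers have polynomial length but exponential ratios. The construction uses repeated folding of a triangular wave, a device familiar from other settings such as [20].

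In Sections 4 and 5 we show that a randomized dual algorithm is strongly polynomial on every base polytope. It repeatedly picks two neighbouring blocks of an ordered partition at random. It usually exchanges them and occasionally merges them.

The combinatorial algorithms of Schrijver [18], of Iwata, Fleischer and Fujishige [10], and of Orlin [16] maintain a convex combination of extreme bases and reduce it by linear algebra. McCormick [14] discusses the problem of avoiding this, and our algorithm needs neither device. Orlin's algorithm takes $O(n^5)$ function values and $O(n^6)$ other operations, and ours reduces the second figure to $O(n^5\log^2n)$. However, ours may err with small probability. It is also slower than the cutting-plane algorithm of Ene and Nguyen [6], which minimizes $f$ with $O(n^2\log n)$ values.

Several ingredients have precedents. Ordered partitions with isotonic regression appear in Kumar and Bach [13]. Contraction of inseparable elements appears in [10], and measuring $f$ from the best value known appears in [3, 6]. Our analysis recalls Papadimitriou's random walk for 2-SAT [17] and random contraction for global minimum cuts [11]. The new element is a choice of probabilities under which the number of misplaced pairs is a supermartingale.

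## 2. The Trajectory of the Dual Algorithm

For $c\in\mathbf R^n$ let $\mathrm F(c)$ be the face of $Z$ on which $c^\top X$ is minimum. We use only the following facts about the dual algorithm [9, Sections 2 and 3].

The algorithm keeps a normal vector $C$ and a point $X_0\in\mathrm F(C)$ with $C^\top X_0\ge0$. It stops if $X_0\in\mathrm F(X_0)$. Otherwise it takes the largest $s\ge0$ with $X_0\in\mathrm F(C+sX_0)$ and replaces $C$ by $C+sX_0$, up to a positive factor. It then replaces $X_0$ by a point of smaller norm in the new face $\mathrm F(C)$. It stops after finitely many such cycles. We call a cycle with $s>0$ a *rotation*.

A *trajectory* is a Lipschitz curve $c(t)$, $t\ge0$, such that

$$c'(t)\in\mathrm F(c(t))\quad\text{for almost every } t. \tag{2.1}$$

The definition of $\mathrm F$ gives

$$(X-\tilde X)^\top(c-\tilde c)\le0\qquad(X\in\mathrm F(c),\ \tilde X\in\mathrm F(\tilde c)). \tag{2.2}$$

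Hence the distance between two trajectories never increases, and a trajectory is determined by its initial point.

**Lemma 2.1:** *The trajectory starting at the initial normal of the dual algorithm is polygonal. Its breakpoints are, up to positive factors, the normals produced by the rotations, however ties are broken.*

(Proof) Omit the normalization of $C$, and in each rotation let $c$ move with velocity $X_0$ for time $s$. The set $\{c\mid X_0\in\mathrm F(c)\}$ is a convex cone, so (2.1) holds on this segment. At termination the cone contains both $C$ and $X_0$, so the motion can continue with velocity $X_0$ forever. Successive velocities have different norms. Thus each rotation ends at a breakpoint. □

A *network* is a graph $(V,E)$ with edge weights $w_{ij}>0$ and a vector $b\in\mathbf R^V$. Let $\chi_i$ denote the $i$th unit vector. The polytope of the network is

$$Z=\Big\{b+\sum_{ij\in E}w_{ij}\xi_{ij}(\chi_j-\chi_i)\ \Big|\ -1\le\xi_{ij}\le1\Big\}. \tag{2.3}$$

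This is $\mathrm B(f)$, where $f(S)$ is $b(S)$ plus the weight of the edges leaving $S$. With $\xi_{ji}=-\xi_{ij}$, condition (2.1) reads

$$c_j'=b_j+\sum_{i:\,ij\in E}w_{ij}\xi_{ij},\qquad \xi_{ij}=\operatorname{sgn}(c_i-c_j)\ \text{ whenever } c_i\ne c_j. \tag{2.4}$$

For $b=0$ this is the *total variation flow*.

Any initial vector can be made the normal of a separating hyperplane by the lifting of [9, Section 4]: add an isolated vertex with $b$-value $1$ and a large initial coordinate. The other coordinates of the trajectory are unaffected.

A *cactus* is a graph, not necessarily connected, in which every edge lies on at most one cycle. Every cactus is planar.

## 3. The Complexity of the Dual Algorithm

An edge acts equally on its two ends. If the ends move on very different scales, however, only the slower one is appreciably affected. We use this to make a network behave like a directed circuit.

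A *circuit* is an acyclic digraph on nodes $1,\dots,N$, with $i<j$ for each arc $i\to j$. Each arc has a rational weight $a_{ij}>0$. Each node has rational numbers $\alpha_j,\beta_j$ and a step function $s_j:[0,1]\to\{-1,1\}$, called its *signal*. Signals serve only in the analysis. The *nominal position* of node $j$ is

$$y_j(t)=\alpha_j+\beta_jt+\sum_{i\to j}a_{ij}\int_0^t s_i. \tag{3.1}$$

Its *defect* $\delta_j$ is the measure of $\{t\in[0,1]\mid s_j(t)y_j(t)<1\}$. The circuit is *sound* if $\sum_{i\to j}a_{ij}\delta_i\le1/8$ for every $j$.

Put $A=1+\sum_j(|\alpha_j|+|\beta_j|)+\sum_{i\to j} a_{ij}$ and $\varepsilon=1/(4A)$. On the underlying undirected graph, define a network and an initial point by

$$b_j=\varepsilon^j\beta_j,\qquad w_{ij}=\varepsilon^ja_{ij}\ \ (i\to j),\qquad c_j(0)=\varepsilon^j\alpha_j. \tag{3.2}$$

A *near-trajectory* is a Lipschitz curve from this point that satisfies (2.4) with an additive error of at most $\varepsilon^{N+1}$ in each $c_j'$. We write $z_j=\varepsilon^{-j}c_j$.

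**Lemma 3.1:** *For a sound circuit, every near-trajectory satisfies $|z_j-y_j|\le1/2$ on $[0,1]$ for all $j$.*

(Proof) The outgoing arcs of $j$ and the additive error together contribute at most $\varepsilon A=1/4$ to $z_j'$. Thus

$$\Big|z_j'-\beta_j-\sum_{i\to j}a_{ij}\xi_{ij}\Big|\le\frac14,\qquad |z_j(t)|\le A\max\{1,t\}. \tag{3.3}$$

We use induction on $j$. Suppose $i\to j$, $t\le1$ and $s_i(t)y_i(t)\ge1$. Then $s_iz_i\ge1/2>\varepsilon^{j-i}|z_j|$, so $\xi_{ij}=s_i$. Hence $\xi_{ij}\ne s_i$ on a set of measure at most $\delta_i$. Integrating (3.3) gives
$$|z_j-y_j|\le\frac14+2\sum_{i\to j}a_{ij}\delta_i\le\frac12.\qquad\square$$

A *generator* of a signal $s$ with *tolerance* $\delta\in(0,1]$ is a sound circuit on a cactus whose last node, the *root*, has signal $s$ and defect at most $\delta$. All tolerances and phases below are rational.

Let $q$ be the function of period $1$ that equals $1$ on $[0,\frac12)$ and $-1$ on $[\frac12,1)$.

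**Lemma 3.2:** *For $k\ge0$, a generator of $q(2^kt+\varphi)$ with tolerance $\delta$, $5k+6$ nodes and $6k+6$ arcs can be constructed in time polynomial in $k$ and the lengths of $\varphi$ and $\delta$.*

(Proof) For a nonconstant periodic signal $s$, let $\langle s\rangle(t)$ be $s(t)$ times the distance from $t$ to the nearest jump of $s$. Let $p$ have period $1$ and equal $1$ on $[\frac38,\frac58)$ and $-1$ on the rest of $[0,1)$. For an increasing affine function $\theta$ of $t$ we have Table 3.1.

**Table 3.1**

| $s$ | derivative of $\langle s\rangle$ |
|---|---|
| $q(\theta-\frac14)$ | $q(\theta)$ |
| $q(\theta-\frac12)$ | $q(\theta-\frac14)$ |
| $p(\theta-\frac12)$ | $q(\theta-\frac12)$ |
| $p(\theta)$ | $q(\theta)$ |
| $q(2\theta)$ | $1+p(\theta)+p(\theta-\frac12)$ |

Given a node with signal $q(\theta)$, add five nodes with the signals in the left column and with incoming arcs as in the right column. The six nodes form an undirected cycle. For any $K_j>0$, the function $y_j=K_j\langle s_j\rangle$ has the form (3.1), with incoming weights $K_j$.

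Start with $\theta=2^{-k-1}(2^kt+\varphi)$. Then $q(\theta)$ has exactly one jump $t_0$ in $[0,1)$, and we take $y_1=\pm K_1(t-t_0)$ with the appropriate sign. After $k+1$ doublings we have a chain of cycles on $N=5k+6$ nodes, ending in the required signal.

Put $K_j=2^{(k+8)(N-j+1)}/\delta$. Each signal has at most $6\cdot2^k$ jumps in $[-1,2)$, so $\delta_j\le2^{k+4}/K_j$. Therefore $\delta_N\le\delta$, and $\sum_{i\to j}K_j\delta_i\le2\cdot2^{k+4}/2^{k+8}=1/8$. □

From now on we combine generators by the following rule. If a new root has at most seven incoming arcs, each of weight at most $a$, take as their tails the roots of disjoint generators with tolerance $1/(56a)$. The result is again a sound circuit on a cactus.

Fix $R\ge1$ and put $q_l(t)=q(2^{l-1}t)$ for $1\le l\le R$. These functions give the first $R$ binary digits of $t$. A *formula* is built from the functions $\pm q_l$ by binary minima and maxima. It has period $1$ and is constant on the *cells*, the dyadic intervals of length $2^{-R}$. Its negative is a formula of the same depth.

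For a translate $g$ of a formula and for $\tau=2^{-R}\delta$, define

$$\bar g(t)=\frac1\tau\int_{t-\tau}^tg=\bar g(0)+\frac1\tau\int_0^t\big(g(u)+(-g)(u-\tau)\big)\,du. \tag{3.4}$$

Thus a positive multiple of $\bar g$ can be added to a nominal position by using two arcs. The number $\bar g(0)$ is found by evaluating $g$ on at most two cells. Moreover, $\bar g=g$ except on the first $\tau$ units of each translated cell, a set of measure $\delta$ in $[0,1]$.

**Lemma 3.3:** *For a formula $g$ of depth $d$, a generator of $g(t-\varphi)$ with tolerance $\delta$ can be constructed in time polynomial in $4^d$, $R$ and the lengths of $\varphi$ and $\delta$.*

(Proof) For $d=0$ use Lemma 3.2 and $-q(\theta)=q(\theta+\frac12)$. Otherwise the signal is the minimum or maximum of two translated formulas $g_1,g_2$ with the same cells. Give the root the nominal position $\bar g_1+\bar g_2-1$ or $\bar g_1+\bar g_2+1$, respectively. Its defect is at most $\delta$. By (3.4) it needs four generators of smaller depth, each with tolerance $2^{-R}\delta/56$. The lengths of the numbers grow by $O(R)$ at each level of the recursion. □

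The next lemma uses one integrating node for each quantifier. After evaluating the two branches of a quantifier we replay them with the opposite sign, which returns the integral to zero.

**Lemma 3.4:** *From a sentence $\mathsf Q_1x_1\cdots\mathsf Q_\nu x_\nu\,\psi$, where $\nu\ge1$ and $\psi$ is in conjunctive normal form, we can construct in polynomial time a sound circuit on a cactus and a time $t^*\in(0,1)$ such that every near-trajectory has the following properties.*

*(i) If the sentence is true, then $z_N(t^*)\ge1/2$.*

*(ii) If it is false, then $z_N\le-1/2$ on $[0,1]$.*

*(iii) $z_N(0)<0$, and $z_N$ is strictly decreasing on $[1,\infty)$.*

(Proof) Represent true and false by $1$ and $-1$. Put $R=2\nu+1$ and $\gamma=4^{-\nu}$, so that cells have length $\gamma/2$. For $0\le k\le\nu$ let $U_k=q_1q_3\cdots q_{2k-1}$, with $U_0=1$. Let $\psi_k(t)$ be the truth value of $\mathsf Q_{k+1}x_{k+1}\cdots\mathsf Q_\nu x_\nu\,\psi$ when $x_l=q_{2l}(t)$ for $l\le k$. Both functions are constant on each *$k$-interval*, that is, each dyadic interval of length $4^{-k}$.

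The *window* of a $k$-interval with midpoint $\mu$ is $[\mu-\gamma/2,\mu+\gamma/2)$. On each $k$-interval $J$ define $\sigma_k$ to be $1$ before the window, $U_k\psi_k$ in the window, and $-1$ after it. Then

$$\int_J\sigma_k=\gamma\,U_k\psi_k. \tag{3.5}$$

We construct generators of these signals recursively.

The product of two formulas is $\max\{\min\{g,g'\},\min\{-g,-g'\}\}$. Using balanced trees, we can therefore write each $U_k$, and also $\sigma_\nu=U_\nu\psi_\nu$, as a formula whose depth is logarithmic in the length of the sentence. Lemma 3.3 supplies their generators.

Let $k<\nu$ and $Y(t)=\gamma^{-1}\int_0^t\sigma_{k+1}$. On a given $k$-interval, let $\psi'$ and $\psi''$ be the values of $\psi_{k+1}$ on the first two quarters. By (3.5), the increments of $Y$ over the four quarters are
$$U_k\psi',\qquad U_k\psi'',\qquad -U_k\psi',\qquad -U_k\psi''.$$
Hence $Y$ vanishes at the ends of every $k$-interval. In the window it is within $1/2$ of $Y(\mu)=U_k(\psi'+\psi'')$. Also $|Y|\le4^\nu$ on $[0,1]$.

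Let $\kappa=1$ if $\mathsf Q_{k+1}$ is existential and $\kappa=-1$ otherwise. The odd integer $\psi'+\psi''+\kappa$ has sign $\psi_k$. Therefore $\sigma_k\cdot(Y+\kappa U_k)\ge1/2$ in the window.

The formulas
$$g^+=\max\Big\{q_{2k+1},\min_{2k+2\le l\le R}q_l\Big\},\qquad g^-=\min\Big\{q_{2k+1},\max_{2k+2\le l\le R}q_l\Big\}$$
have logarithmic depth. Their sum is $2$ before the window, $0$ in it, and $-2$ after it. Consequently a root with signal $\sigma_k$ and nominal position

$$2Y+2\,\overline{\kappa U_k}+(4^\nu+2)\big(\overline{g^+}+\overline{g^-}\big) \tag{3.6}$$

has defect at most $\delta$. It needs one generator of $\sigma_{k+1}$ and six generators from Lemma 3.3, joined by arcs of weight at most $(4^\nu+2)/\tau$. There is only one recursive call, and the length of the tolerance grows by $O(\nu)$. Thus a generator of $\sigma_0$ is obtained in polynomial time.

Finally, add a node $N-1$ with nominal position $K(\frac34-t)$, where $K=224/\gamma$. Let its signal be $1$ before time $3/4$ and $-1$ afterwards. Its defect is $\gamma/112$. Add a node $N$, with any signal, and with

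$$y_N(t)=\frac2\gamma\Big(-\frac12+\int_0^t(\sigma_0+s_{N-1}-1)\Big). \tag{3.7}$$

Taking tolerance $\gamma/112$ for $\sigma_0$ makes the circuit sound.

Put $t^*=(1+\gamma)/2<3/4$. If the sentence is true, then $y_N(t^*)=1$. If it is false, then $y_N\le-1$ on $[0,1]$. Lemma 3.1 gives (i) and (ii).

Clearly $z_N(0)<0$. For $t\ge1$, (3.3) gives $z_{N-1}\le K(\frac34-t)+t/4\le-t$ and $\varepsilon|z_N|\le t/4$. So $\xi_{N-1,N}=-1$, and $z_N'\le-2/\gamma+1/4<0$. This proves (iii). □

**Theorem 3.5:** *(a) For each $k\ge1$ we can construct, in time polynomial in $k$, a cactus network with $5k+7$ vertices and an initial separating supporting-hyperplane from which the dual algorithm makes at least $2^k$ rotations.*

*(b) Given a rational cactus network, an initial separating supporting-hyperplane and a vertex $v$, it is PSPACE-hard to decide whether the dual algorithm ever produces a normal with $C_v>0$.*

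(Proof) In both parts add the isolated vertex described in Section 2.

For (a), use Lemma 3.2 with $\varphi=0$ and $\delta=1$. At the midpoints of the $2^{k+1}$ half-periods, $y_N$ alternates in sign and has absolute value at least $1$. By Lemma 3.1, $c_N$ alternates as well. So it has at least $2^{k+1}-2\ge2^k$ breakpoints, and Lemma 2.1 applies.

For (b), use Lemma 3.4. The sentence is true if and only if $c_N$ is positive at some time. By (iii), this happens if and only if $c_N$ is positive at a breakpoint. Deciding such sentences is PSPACE-complete [19]. □

**Corollary 3.6:** *The total variation flow with rational weights and initial values can be evaluated in polynomial space, at a time and to an accuracy given in binary. This task is PSPACE-hard even on cactus graphs.*

(Proof) In the network from Lemma 3.4, replace each nonzero $b_j$ by an edge of weight $|b_j|$ from $j$ to a new vertex starting at $\operatorname{sgn}b_j$. The old vertices start in $[-\frac14,\frac14]$, and every speed is at most $1/4$. So during $[0,1]$ the new edge contributes exactly $b_j$ to $c_j'$. Evaluating $c_N(t^*)$ to within $\varepsilon^N/4$ therefore decides the sentence.

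For the upper bound, let $\tilde c$ be an Euler polygon for (2.4) with step $\eta$ and all $\xi_{ij}\in\{-1,1\}$. Let $K$ bound the norm on $Z$. By (2.2), the derivative of $\|c-\tilde c\|^2$ is at most $4K^2\eta$, so a step $\eta$ of polynomial length suffices. The vertices of the polygon have a common denominator of polynomial length and can be generated one after another. □

The polytope (2.3) may have exponentially many vertices, whereas the input in [9] is a list of points. The Cayley embedding of the segments in (2.3) removes this difference.

**Theorem 3.7:** *Both parts of Theorem 3.5 hold for polytopes given by lists of rational points, with $v$ a coordinate. In (a), $12k+12$ points in dimension $11k+12$ suffice.*

(Proof) Take the network (3.2). Put $M=|E|$ and $d_e=\chi_j-\chi_i$ for $e=ij$. Choose an integer $K$ of polynomial length with $8M^4/K^2\le\varepsilon^{N+1}$, and consider the $2M$ points

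$$(b\pm Mw_ed_e,\ K\chi_e)\in\mathbf R^V\times\mathbf R^E\qquad(e\in E). \tag{3.8}$$

Write the trajectory as $(c,u)$ and put $\rho_e=Ku_e-Mw_e|d_e^\top c|$. Keep $c(0)$ from (3.2). Choose $u(0)$ so that all $\rho_e(0)$ are equal and large enough for the initial hyperplane to be separating.

The velocity is a convex combination of the points (3.8) that lie on the current face. Let $\lambda_e=u_e'/K$ be the total weight of the two points for $e$. Then $\lambda_e>0$ only if $\rho_e$ equals $\rho=\min_{e'}\rho_{e'}$. Moreover,
$$c'=b+\sum_eM\lambda_ew_e\xi_ed_e,$$
with $\xi$ as in (2.4). Hence $|c_j'|\le2M$ and $|\rho_e'-K^2\lambda_e|\le4M^2$.

At almost every time, $\rho_e'=\rho'$ for all $e$ attaining the minimum, and one of these has $\lambda_e\ge1/M$. So $\rho'\ge K^2/M-4M^2>4M^2$. On the other hand, $\rho_e'\le4M^2$ whenever $\rho_e>\rho$. Thus $\rho_e-\rho$ remains zero for every $e$.

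It follows that $|\lambda_e-1/M|\le8M^2/K^2$, so $c$ satisfies (2.4) with error at most $8M^4/K^2$. It is therefore a near-trajectory, and the proof of Theorem 3.5 applies. □

## 4. A Randomized Dual Algorithm for Base Polytopes

Let $f$ now be any submodular function with $f(\emptyset)=0$, given by a value oracle. Let $X^*$ be the minimum-norm point of $\mathrm B(f)$.

For an ordered partition $\Pi=(B_1,\dots,B_\ell)$ of $V$ into nonempty *blocks*, put $S_0=\emptyset$ and $S_k=B_1\cup\dots\cup B_k$. Let $h$ be the greatest convex function on $[0,n]$ with $h(|S_k|)\le f(S_k)$ for $0\le k\le\ell$. Define

$$r_k=f(S_k)-h(|S_k|)\ge0. \tag{4.1}$$

Note that $r_0=r_\ell=0$. For $v\in B_k$ let $C_v$ be the slope of $h$ on $[|S_{k-1}|,|S_k|]$. Then $C(S_k)=h(|S_k|)$.

**A Randomized Dual Algorithm**

**Input:** A submodular function $f$, an ordering of $V$, and a positive integer $L$.

**Output:** A vector $C$, equal to $X^*$ with the probability given in Theorem 5.5.

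**Step 0:** Let $\Pi$ consist of the singletons in the given order.

**Step 1:** Compute $r$ by (4.1). If $r=0$, output $C$ and stop.

**Step 2:** Draw an index $k$ with probability $r_k/\sum_jr_j$.

**Step 3:** With probability $L/(L+1)$, exchange $B_k$ and $B_{k+1}$. Otherwise merge them into one block. Go to Step 1.

(End)

We call one execution of Steps 2 and 3 a *cycle*.

To see the relation to rotation, suppose that the blocks are singletons, and let $\pi_v$ be the position of $v$. The vector $X$ with $X(S_k)=f(S_k)$ for all $k$ is a vertex in $\mathrm F(\pi)$. An exchange reflects $\pi$ in a hyperplane on which two coordinates are equal. The element in position $k$ moves forward with probability proportional to $r_k$ and backward with probability proportional to $r_{k-1}$. Hence the mean change of $\pi$ is

$$(X-C)\Big/\sum_jr_j. \tag{4.2}$$

Apart from the correction $-C$, the normal $\pi$ thus moves on average toward its supporting point, as in (2.1).

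Table 4.1 shows a possible run for the network with $b=(2,0,-2)$ and one edge, joining $1$ and $2$, of weight $3$.

**Table 4.1**

| $\Pi$ | $r_1,\dots,r_{\ell-1}$ | $C$ | action |
|---|---|---|---|
| $\{1\},\{2\},\{3\}$ | $5,\ 2$ | $(0,0,0)$ | exchange, $k=2$ |
| $\{1\},\{3\},\{2\}$ | $5,\ 3$ | $(0,0,0)$ | exchange, $k=1$ |
| $\{3\},\{1\},\{2\}$ | $0,\ 4$ | $(1,1,-2)$ | merge, $k=2$ |
| $\{3\},\{1,2\}$ | $0$ | $(1,1,-2)$ | stop |

## 5. The Validity of the Randomized Algorithm

We first show that the algorithm is dual in the sense of [9]. Whenever $C\neq0$, the hyperplane $C^\top X=\|C\|^2$ is a separating supporting-hyperplane, and its distance from the origin never decreases.

**Lemma 5.1:** *At all times $\min\{C^\top X\mid X\in\mathrm B(f)\}=\|C\|^2$, and hence*

$$\|X^*-C\|^2\le\|X^*\|^2-\|C\|^2. \tag{5.1}$$

*No cycle decreases $\|C\|$.*

(Proof) Let $m_k$ be the value of $C$ on $B_k$. For any $X$ with $X(V)=f(V)$, summation by parts gives
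$$C^\top(X-C)=\sum_{k=1}^{\ell-1}(m_{k+1}-m_k)\big(C(S_k)-X(S_k)\big).$$
The coefficient $m_{k+1}-m_k$ is nonnegative. It is positive only if $r_k=0$, in which case $C(S_k)=f(S_k)$. So the sum is nonnegative for $X\in\mathrm B(f)$. It vanishes at the greedy base of any ordering that refines $\Pi$.

A cycle keeps every set $S_k$ with $r_k=0$, so the next vector $\tilde C$ satisfies $\tilde C(S_k)\le f(S_k)$ for these sets. The same identity gives $C^\top\tilde C\ge\|C\|^2$, and hence $\|\tilde C\|\ge\|C\|$. □

Suppose that the components of $X^*$ take $p$ distinct values. An element has *level* $i$ if its component is the $i$th smallest of them. Let $T_i$ be the set of elements of level at most $i$. Fujishige's characterization of the minimum-norm base [8, Section 9] states in particular that

$$X^*(T_i)=f(T_i)\qquad(0\le i\le p). \tag{5.2}$$

We call $\Pi$ *consistent* if the elements of each block have a common level.

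**Lemma 5.2:** *Let $\Pi$ be consistent and let $T$ be one of the sets $T_i$. Put $x_k=1$ if $B_k\subseteq T$ and $x_k=0$ otherwise. Then*

$$\sum_{k=1}^{\ell-1}r_k(x_k-x_{k+1})\le f(T)-C(T)\le0. \tag{5.3}$$

*If the algorithm stops at a consistent partition, it outputs $X^*$.*

(Proof) The left side of (5.3) equals
$$\sum_{k=1}^\ell x_k(r_k-r_{k-1})=\sum_{k:\,B_k\subseteq T}\big(f(S_k)-f(S_{k-1})\big)-C(T).$$
By submodularity, each term of the last sum is at most $f(T\cap S_k)-f(T\cap S_{k-1})$. These bounds add up to $f(T)$, which proves the first inequality.

Let $h^*(t)$ be the sum of the $t$ smallest components of $X^*$, interpolated linearly. It is convex, and $h^*(|S_k|)\le X^*(S_k)\le f(S_k)$. Hence $h^*\le h$. Since $h(t)$ is the sum of the $t$ smallest components of $C$, (5.2) gives
$$f(T)=h^*(|T|)\le h(|T|)\le C(T).$$

If $r=0$, then (5.3) gives $C(T_i)=X^*(T_i)$ for all $i$, and so $C^\top X^*=\|X^*\|^2$. Thus $\|X^*-C\|^2=\|C\|^2-\|X^*\|^2$. Together with (5.1) this yields $C=X^*$. □

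For consistent $\Pi$, let $\Psi_i$ be the number of pairs $j<k$ with $B_j\not\subseteq T_i$ and $B_k\subseteq T_i$. In particular $\Psi_0=\Psi_p=0$. An exchange at $k$ changes $\Psi_i$ by $x_k-x_{k+1}$. By (5.3), $\Psi_i$ is therefore a bounded random walk with no upward drift. Such a walk makes few steps in expectation, so blocks of different levels are seldom drawn. The following potential expresses this for all levels at once.

Put $t_i=|T_i|$, $n_i=t_i-t_{i-1}$ and $D_i=\Psi_i-\Psi_{i-1}$. Define

$$a_i=n_i(n-t_i)+n_{i+1}t_i,\qquad \Phi=\sum_{i=1}^{p-1}a_i\Psi_i-\frac12\sum_{i=1}^pD_i^2. \tag{5.4}$$

**Lemma 5.3:** *Let $\Pi$ be consistent with $r\ne0$, and let $\theta$ be the probability that Step 2 draws two blocks of different levels.*

*(i) Conditional on an exchange being made, the expected change of $\Phi$ is at most $-\theta$.*

*(ii) Merging two adjacent blocks of the same level does not increase $\Phi$.*

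*Moreover, $0\le\Phi\le n^2\max_i\Psi_i$ for every consistent partition.*

(Proof) The number $D_i$ counts the pairs in which a block of level $i$ follows a block of higher level, minus the pairs in which it precedes a block of lower level. Thus $-n_it_{i-1}\le D_i\le n_i(n-t_i)$, and
$$g_i:=a_i-D_i+D_{i+1}\ge0\qquad(1\le i<p).$$
Summation by parts gives
$$\sum_iD_i^2=\sum_{i<p}\Psi_i(D_i-D_{i+1})\le\sum_{i<p}a_i\Psi_i.$$
Also $\sum_{i<p}a_i=\sum_in_i(n-n_i)\le n^2$. These two facts give the bounds on $\Phi$.

For a move between consistent partitions, expanding the squares gives

$$\Delta\Phi=\sum_{i<p}g_i\,\Delta\Psi_i-\frac12\sum_i(\Delta D_i)^2. \tag{5.5}$$

Under an exchange, each $\Delta\Psi_i$ has nonpositive expectation by (5.3). If the two blocks have different levels, exactly two of the $D_i$ change, each by one. Otherwise none changes. This proves (i).

A merge within one level deletes an entry from the sequence of levels. So it increases no $\Psi_i$, and (ii) follows from (5.5). □

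We count arithmetic operations, comparisons and draws of a uniform random number as single operations.

**Lemma 5.4:** *The algorithm can be implemented with $O(n)$ stored numbers. Each cycle then takes at most one function value and $O(\log^2n)$ amortized operations. In addition, $n$ values and $O(n^2\log n)$ operations are needed in total.*

(Proof) Keep the numbers $f(S_k)$ and $|S_k|$ in binary trees of partial sums. Keep the linear pieces of $h$ in a balanced search tree. With each piece store the sum of $h(|S_k|)$ over the indices it covers, which is obtained from the partial sums in $O(\log n)$ operations. Maintain the subtree totals of these sums. Then any sum $r_1+\dots+r_k$ takes $O(\log n)$ operations, and Step 2 is a binary search.

An exchange alters only $S_k$. The old point $(|S_k|,f(S_k))$ lies strictly above the graph of $h$, so its removal leaves $h$ unchanged. If the new point lies below the graph, walk outward from it to the two points of tangency, deleting the pieces passed. At most two pieces are created, so the amortized cost is $O(\log n)$. Otherwise only one stored sum needs recomputing.

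Build the trees from scratch at the start and after each of the at most $n-1$ merges. The vector $C$ is needed only at the end. □

**Theorem 5.5:** *Let $I$ be the initial value of $\max_i\Psi_i$, so that $I\le n^2/4$. The randomized dual algorithm stops after at most $(n-1)(L+1)$ cycles in expectation, and it outputs $X^*$ with probability at least $1-n^2I/L$.*

*In particular, with $L=n^4$ and any initial ordering, it outputs $X^*$ with probability at least $3/4$, using an expected $O(n^5)$ function values and $O(n^5\log^2n)$ other operations.*

(Proof) Each cycle is a merge with probability $1/(L+1)$, and the algorithm stops after at most $n-1$ merges. This bounds the expected number of cycles.

Let $W=\Phi/L$ while the partition is consistent, and let $W=1$ once it is not. Keep $W$ constant after termination. Consistency can be lost only by merging blocks of different levels. By Lemma 5.3, $W\ge0$, and the expected change of $W$ in a cycle from a consistent partition is at most
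$$\frac L{L+1}\cdot\Big(-\frac\theta L\Big)+\frac1{L+1}\cdot\theta=0.$$
Hence $W$ is a supermartingale. The probability that consistency is ever lost is at most the initial value of $W$, which is at most $n^2I/L$. Lemmas 5.2 and 5.4 complete the proof. □

Every number computed from $f$ is a linear combination of $O(n)$ function values, with rational coefficients of length polynomial in $n$. Each random draw can be made with an expected $O(\log n)$ fair bits. The algorithm is thus strongly polynomial in expectation.

By (5.1), every incorrect output has smaller norm than $X^*$. Taking the output of largest norm among $j$ independent runs with $L=n^4$ therefore reduces the error probability to $4^{-j}$. The algorithm does not, however, supply a certificate of optimality.

Theorem 5.5 also quantifies the value of a good initial hyperplane, a matter raised in [9] alongside sensitivity analysis. Order $V$ by the components of its normal, for instance by the minimum-norm point before a change of the data. If at most $I_0\ge1$ pairs are known to be out of order with respect to $X^*$, then $L=4n^2I_0$ gives success probability at least $3/4$ with an expected $O(n^3I_0)$ cycles.
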